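\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ag}{\mathrm{ag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ind}{\mathrm{Ind}}

\title{Lower Bounds and a Subcubic Algorithm\\ for Dependence Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recently, Koudijs \cite{K} proposed a notion of bisimulation for the logic of functional dependence (LFD) that can be checked by inspecting only the maximal sets of variables on which two assignments agree. We study how far this can be improved. Our models have $N$ assignments and $k$ variables, where $k$ is part of the input, and we ignore factors polynomial in $k$ and $\log N$. For every fixed $r\geq 1$, bisimilarity up to depth $r$ can be decided in time $N^3$, and under the $\forall\forall\exists$-Orthogonal Vectors hypothesis the exponent $3$ is optimal. The same holds for performing Koudijs's dependence-closedness test on $N$ given pairs. Yet full bisimilarity can be decided in expected time $N^{13/5}$, so under that hypothesis it is polynomially easier than each of these approximations. Under the Orthogonal Vectors hypothesis it needs time $N^{2-o(1)}$ even if one model has only $O(k)$ assignments, and in that case the bound is tight. If every variable takes at most two values, linear time suffices. With local inclusion atoms in place of dependence atoms, full bisimilarity has exponent exactly $3$ under the first hypothesis. With local independence atoms it is coNP-complete.
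\end{abstract}

\section{Introduction}
Recently, Koudijs \cite{K} showed that the logic LFD of Baltag \& van Benthem \cite{BvB} has the finite model property, and characterized it by \emph{dependence bisimulations}. An equivalent notion is due to Gr\"adel and P\"utzst\"uck \cite{GP}, who ask related assignments to satisfy the same dependence atoms $D_Xy$. There are exponentially many such atoms. Koudijs only asks that each set on which one assignment agrees with a member of its team be dependence-closed at the other assignment. He points out that this makes bisimilarity-checking more efficient, and suggests a similar move for inclusion atoms. With $N$ assignments, his test costs about $N^2$ steps for one pair, and so about $N^4$ steps for all pairs.

We give lower bounds that delimit this approach, and algorithms that meet or approach them. The lower bounds on time rest on hypotheses from fine-grained complexity, stated in Section 1.1.
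\begin{itemize}
\item Performing the test on $N$ pairs has exponent exactly $3$, and so does bisimilarity up to any fixed depth $r\geq1$ (Theorem \ref{thm:cubic}).
\item Full bisimilarity can be decided in expected time $N^{13/5}$ (Theorem \ref{thm:subcubic}). So an optimal algorithm cannot begin by sorting the assignments according to their atoms.
\item Comparison with a model of size $O(k)$ has exponent exactly $2$ (Theorem \ref{thm:quadratic}). Unconditionally, defining such a model up to bisimulation can take exponentially many dependence atoms (Corollary \ref{cor:atoms}).
\item Bisimilar two-valued teams are isomorphic. They can be compared in linear time, although a single closedness test on them remains quadratic (Theorem \ref{thm:boolean}).
\end{itemize}
The appendix treats inclusion and independence atoms, and gives a counterexample to the characterization of inclusion logic in \cite[Proposition 2.2]{K}. We do not determine the exact exponent of full dependence bisimilarity: our bounds place it between $2$ and $13/5$.

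The complexity of model checking and of satisfiability for LFD is studied in \cite{GP,BCK}. We know of no earlier time bounds of the above kind for its bisimulations. Ordinary bisimilarity takes quasi-linear time \cite{PT}, with lower bounds for partition refinement in \cite{GMV}. Applied to all $2^k$ agreement relations, this settles the case of fixed $k$, so our results concern growing $k$. The closest conditional lower bound we know is the quadratic one of Groote and Martens for simulation \cite{GM}. Kanellakis and Smolka \cite{KS} found finite approximations that are harder than their limit for observational equivalence, whose steps range over words. Our algorithm uses the `smaller half' accounting of Hopcroft and of \cite{PT}, together with birthday sampling. Describing dependencies by agreement sets and their meet-irreducible members is standard in database theory \cite{BDFS}.

We now fix the definitions. The relational language $\tau$ is finite and fixed. The set $V$ of variables is finite and part of the input, with $|V|=k$. All teams are finite and nonempty, and we call their assignments \emph{rows}.

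\begin{definition}{(\textbf{Syntax and Semantics})}
LFD-formulas are built from atoms $P\mathbf{x}$ and $D_Xy$ by Boolean connectives and quantifiers $\mathbb{D}_X$, where $X\subseteq V$. A \emph{dependence model} is a $\tau$-structure $M$ with a team $A\subseteq M^V$. The \emph{agreement set} of $s,t\in A$ is $\ag(s,t):=\{v\in V\mid s(v)=t(v)\}$. The \emph{$X$-class} of $s$ consists of the rows $t$ with $X\subseteq\ag(s,t)$. We have $s\models\mathbb{D}_X\varphi$ if $\varphi$ holds throughout this class, and $s\models D_Xy$ if $y$ is constant on it. We write $\mathbb{E}_X$ for $\neg\mathbb{D}_X\neg$. The \emph{closure} of $X$ at $s$ is $\{y\mid s\models D_Xy\}$, and $X$ is \emph{closed} at $s$ if it equals its closure. The \emph{colour} of $s$ is the set of atoms $P\mathbf{x}$ true at $s$.
\end{definition}

The closed sets at $s$ are exactly the intersections of sets $\ag(s,t)$. The closure of $X$ is the same at all rows of an $X$-class.

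\begin{definition}{(\textbf{Dependence Bisimulation} \cite{K})}
A nonempty $Z\subseteq A\times A'$ is a \emph{dependence bisimulation} if every $(s,s')\in Z$ satisfies:
\begin{description}
\item[(AH)] $s$ and $s'$ have the same colour.
\item[(Closed)] Every $\ag(s,t)$ is closed at $s'$, and every $\ag(s',t')$ is closed at $s$.
\item[(Forth)] For each $t\in A$ there is $t'\in A'$ with $(t,t')\in Z$ and $\ag(s,t)\subseteq\ag(s',t')$.
\item[(Back)] The same with the two teams exchanged.
\end{description}
We call (Closed) the \emph{closedness test}. Write $s\approx_0s'$ if (AH) and (Closed) hold. Write $s\approx_{r+1}s'$ if $s\approx_rs'$, and (Forth) and (Back) hold for $Z={\approx_r}$. Write $s\approx s'$ if some dependence bisimulation contains $(s,s')$.
\end{definition}

Thus $s\approx_0s'$ says that $s$ and $s'$ satisfy the same atoms. The relation $\approx_r$ preserves formulas with at most $r$ nested quantifiers, and $\approx$ is the intersection of all $\approx_r$. All of these are equivalence relations.

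\subsection{Hypotheses and Conventions}
An input consists of two teams with $N$ rows in total, the colours of the rows, and a row of each team. The notation $O^*$ hides factors polynomial in $k$ and $\log N$. Consider the following questions about families $\cA,\cB,\cC$, each of $n$ subsets of $\{1,\dots,d\}$:
\begin{align*}
\text{OV:}&\quad \exists a\in\cA\ \exists b\in\cB:\ a\cap b=\emptyset,\\
\text{HS:}&\quad \forall a\in\cA\ \exists c\in\cC:\ a\subseteq c,\\
\forall\forall\exists\text{-OV:}&\quad \forall a\in\cA\ \forall b\in\cB\ \exists c\in\cC:\ a\cap b\subseteq c.
\end{align*}
The corresponding \emph{hypotheses} say that for no $\varepsilon>0$ can the question be decided, even with randomization, in time $n^{2-\varepsilon}\mathrm{poly}(d)$ for OV (Orthogonal Vectors \cite{W}) and HS (Hitting Set \cite{AVW}), or in time $n^{3-\varepsilon}\mathrm{poly}(d)$ for $\forall\forall\exists$-OV \cite{BC}.\footnote{We have complemented the members of $\cC$ in the usual formulations. The first hypothesis follows from the Strong Exponential Time Hypothesis, and the other two from its $\forall\exists$-version \cite{ABHS}, by splitting the variables of a CNF into equal parts.} All our reductions are deterministic and produce models without relation symbols.

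In constructing teams, we call an entry \emph{private} if it gets a new value, used elsewhere only where we explicitly copy it. For a row $e$ and $\Delta\subseteq V$, let $e^\Delta$ be a copy of $e$ whose entries in $\Delta$ are replaced by values occurring nowhere else. We write $e^v$ for $e^{\{v\}}$, and $e^\emptyset=e$. If $e$ and $e^\Delta$ are both in the team, then:
\begin{equation}\label{eq:dummy}
\text{at $e^\Delta$, the closure of $X$ is $V$ if $X\cap\Delta\neq\emptyset$, and is its closure at $e$ otherwise.}
\end{equation}

\section{Finite Depth}
We begin with the upper bound, which needs only some bookkeeping.

\begin{proposition}\label{prop:cubic}
All the relations $\approx_r$, and hence $\approx$, can be computed in total time $O^*(N^3)$.
\end{proposition}
\begin{proof}
The closed sets at $s$ determine, and are determined by, their meet-irreducible members. These are the sets $\ag(s,t)\neq V$ that differ from the intersection of the strictly larger sets $\ag(s,u)$. Listing them takes time $O^*(N^2)$ per row, and sorting the lists together with the colours gives $\approx_0$.

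Two $\approx_r$-equivalent rows are $\approx_{r+1}$-equivalent iff they have the same maximal agreement sets with each $\approx_r$-class. For rows $s,t$ of the same team, maintain the number of $u$ in the current class of $t$ with $\ag(s,t)\subsetneq\ag(s,u)$. Given these counters, a round takes time $O^*(N^2)$, and there are at most $N$ rounds. Any two rows $t,u$ are separated at most once, which causes $O(N)$ updates.
\end{proof}

For the lower bound, take an instance $\cA,\cB,\cC$ of $\forall\forall\exists$-OV. Add a set $I$ of $O(\log n)$ new elements to the universe. Add all of $I$ to every member of $\cB\cup\cC$, and add distinct nonempty subsets of $I$, called \emph{tags}, to the members of $\cA$. Finally add one element that lies in none of the sets. The answer is unchanged. Let $J$ be the new universe, and put
\[
\cD:=\cB\cup\cC\cup\{\emptyset\},\qquad \cD':=\cC\cup\{\emptyset\}.
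\]
For $a\in\cA$ let $F(a):=\{X\mid X\subseteq a\cap b\text{ for some }b\in\cD\}$, and define $F'(a)$ likewise from $\cD'$. These families contain a nonempty set and do not contain $J$.

\begin{lemma}\label{lem:three}
The following are equivalent:
\begin{itemize}
\item[(i)] the instance is positive;
\item[(ii)] $F(a)=F'(a)$ for all $a\in\cA$;
\item[(iii)] for every $a\in\cA$ there is $a'\in\cA$ with $F(a)=F'(a')$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (ii) restates (i), and it implies (iii). The largest subset of $I$ in $F(a)$ or in $F'(a)$ is the tag of $a$. So in (iii) we must have $a'=a$.
\end{proof}

\begin{definition}{(\textbf{Base Teams})}
The team $K$ has variables $J\cup\{y\}$ and the following rows.
\begin{itemize}
\item For $a\in\cA$, a row $s_a$ that is $0$ on $a\cup\{y\}$ and private elsewhere.
\item For $b\in\cD$, \emph{twin} rows $t_{b,0},t_{b,1}$. They are $0$ on $b$, they share private values on $J\setminus b$, and each has its own private value at $y$.
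\end{itemize}
The team $K'$ is defined in the same way from $\cD'$. Let $o$ and $o'$ be the row $t_{\emptyset,0}$ of $K$ and of $K'$, and let $s'_a$ be the row $s_a$ of $K'$.
\end{definition}

\begin{lemma}\label{lem:one}
Add the rows $e^j$ to $K$ and to $K'$, for all their rows $e$ and all $j\in J$. Then the instance is positive iff $s_a\approx_0s'_a$ for all $a$, and this holds iff $o\approx_1o'$.
\end{lemma}
\begin{proof}
At an original row $e$, the rows $e^j$ show that a variable of $J$ is determined only by sets containing it. At a twin the same is true of $y$, so all sets are closed there. At $s_a$, a set $X\subseteq J$ fails to determine $y$ iff $X\in F(a)$, and similarly at $s'_a$. So $s_a\approx_0s'_{a'}$ iff $F(a)=F'(a')$, which gives the first equivalence.

Assume (ii). Map each twin $t_{b,\mu}$ with $b\notin\cD'$ to $t_{\emptyset,\mu}$, and every other original row to its namesake. If $e$ is mapped to $f$, map $e^j$ to $f^j$. By \eqref{eq:dummy} this surjection preserves atoms. It also witnesses (Forth) and (Back) at $(o,o')$: the rows that do not go to their namesakes agree with $o$ on no variable, and the others keep their agreement sets with $o$. So $o\approx_1o'$.

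Conversely, if $o\approx_1o'$, then each $s_a$ satisfies the same atoms as some row of the second team. That row is not a twin, since $J$ is not closed at $s_a$. It is not of the form $e^j$, since $j$ does not determine all variables at $s_a$. So (iii) holds.
\end{proof}

For larger depths we postpone the moment at which the twins can be told apart. It is convenient to do this first with colours and without dependence atoms. For teams whose rows are coloured $0$ or $1$, define $\sim_r$ like $\approx_r$, except that $\sim_0$ only asks for equal colours.

Put $\mu(t_{b,1}):=1$, and $\mu(e):=0$ for all other rows of $K$ and $K'$. For $L\geq0$, the team $K_L$ has variables $J\cup\{y,z_1,\dots,z_L\}$ and rows $(e,i)$ for $e\in K$ and $0\leq i\leq L$. The row $(e,0)$ copies $e$ on $J\cup\{y\}$. The rows $(e,i-1)$ and $(e,i)$ share a private value at $z_i$. All other entries are private. The row $(e,i)$ has colour $1$ iff $i=L$ and $\mu(e)=1$. Define $K'_L$ likewise.

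\begin{lemma}\label{lem:delay}
The instance is positive iff $(o,0)\sim_{L+2}(o',0)$.
\end{lemma}
\begin{proof}
Assume (ii). For a row $e$ of $K$ or $K'$, let $G(e)$ be the family of sets on which $e$ agrees with some row of the opposite $\mu$-value. This is the power set of $J$ for twins, and it is $F(a)=F'(a)$ for $s_a$ and $s'_a$. For $0\leq j\leq L+1$, let $Z_j$ relate $(e,i)\in K_L$ to $(e',i)\in K'_L$ provided that
\begin{itemize}
\item $\mu(e)=\mu(e')$ if $i+j\geq L$, and
\item $G(e)=G(e')$ if $i=0$ and $j=L+1$.
\end{itemize}
We show $Z_j\subseteq{\sim_j}$ by induction. Related rows have equal colours, and $Z_j\subseteq Z_{j-1}$. Let $j\geq1$, let $((e,i),(e',i))\in Z_j$, and consider a challenge $(f,h)$. We need an answer that is $Z_{j-1}$-related to it; the back direction is symmetric.
\begin{itemize}
\item If $f=e$ and $|h-i|\leq1$, answer $(e',h)$. This works because $h+j-1\geq L$ implies $i+j\geq L$.
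\item Suppose $f\neq e$ and $h=i=0$. If $j\leq L$ or $\mu(f)=\mu(e)$, answer $(e',0)$ itself. Otherwise $\ag(e,f)\in G(e)=G(e')$, which provides an answer $(f',0)$ with $\mu(f')=\mu(f)$.
\item In all other cases the agreement set is empty. Answer $(t_{\emptyset,\mu(f)},h)$.
\end{itemize}
In the first round from $((o,0),(o',0))$, answer each row by its namesake if it has one. Otherwise answer $(t_{b,\mu},h)$ by $(t_{\emptyset,\mu},h)$; here the agreement set is empty. All these pairs lie in $Z_{L+1}$, so $(o,0)\sim_{L+2}(o',0)$.

Conversely, let $\chi$ express colour $1$. The formula $\psi:=\mathbb{E}_{z_1}\cdots\mathbb{E}_{z_L}\chi$ holds at $(e,i)$ iff $\mu(e)=1$. The family $\{X\subseteq J\mid\rho\models\mathbb{E}_X\psi\}$ of a row $\rho$ is therefore invariant under $\sim_{L+1}$. It is $F(a)$ at $(s_a,0)$ and $F'(a)$ at $(s'_a,0)$. At every other row it is $\{\emptyset\}$ or the power set of $J$. So $(o,0)\sim_{L+2}(o',0)$ implies (iii).
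\end{proof}

It remains to express the colours by dependence atoms, while making all other dependence atoms uninformative. Let $E$ be a coloured team over a nonempty set $W$ of variables. Put $V:=W\cup\{g,g'\}$ and give each row private values at $g$ and $g'$. Let $\Delta(e,v):=\{g,g'\}$ if $v=g'$ and $e$ has colour $1$, and $\Delta(e,v):=\{v\}$ otherwise. Let $\Delta(e,\bot):=\emptyset$. The \emph{padded team} consists of the rows $e[v]:=e^{\Delta(e,v)}$ for $e\in E$ and $v\in V\cup\{\bot\}$, and has no colours.

\begin{lemma}\label{lem:pad}
For rows $e,e'$ of two coloured teams over $W$, we have $e\sim_re'$ iff $e\approx_re'$ in the padded teams.
\end{lemma}
\begin{proof}
For $v\notin X$, the atom $D_Xv$ holds at $e$ iff $e$ has colour $1$, $v=g'$ and $g\in X$. So the atoms at $e$ determine its colour, and conversely. By \eqref{eq:dummy}, the atoms at $e[v]$ depend only on $v$ and on the colour of $e$. Moreover, some single variable determines all of $V$ at $e[v]$ iff $v\neq\bot$. So original rows can only be answered by original rows, and the implication from right to left follows by induction.

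For the other direction, we show by induction on $r$ that $e\sim_re'$ implies $e[u]\approx_re'[u]$ for all $u$. A challenge $e[v]$ is answered by $e'[v]$. For a challenge $f[v]$ with $f\neq e$, take the answer $f'$ to $f$ in the coloured teams, and play $f'[v]$. The agreement set of $e[u]$ and $f[v]$ is $\ag(e,f)\setminus(\Delta(e,u)\cup\Delta(f,v))$. Since corresponding colours are equal, $e'[u]$ and $f'[v]$ agree on this set too.
\end{proof}

\begin{theorem}{\textbf{Cubic Lower Bound}}\label{thm:cubic}\\
Fix $r\geq1$. Whether $s\approx_rs'$ can be decided in time $O^*(N^3)$. Under the $\forall\forall\exists$-OV hypothesis it cannot be decided in time $O^*(N^{3-\varepsilon})$ for any $\varepsilon>0$. The same two statements hold for deciding whether $N$ given pairs all pass the closedness test.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:cubic}. Use Lemma \ref{lem:one} for $r=1$ and for the closedness test. For $r\geq2$, use Lemma \ref{lem:delay} with $L=r-2$, followed by Lemma \ref{lem:pad}. In each case $k=O(d+\log n)$ and $N=O(nk)$, and the teams can be written down in time $O^*(N)$.
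\end{proof}

\section{Full Bisimilarity}
The reductions above use that a set can be an agreement set at one row without being available at the other rows. Within a bisimilarity class this cannot happen: if one row has a partner of some kind on $X$, then all rows do. If these pairs occupy many $X$-classes, a small random sample will contain one of them. If they occupy few classes, the agreement sets inside $X$ can be listed. This is the idea of our algorithm.

\subsection{A Subcubic Algorithm}
We first merge the two teams. Make their values disjoint, add a variable $h$ that is constant on each team with two different values, and let $U$ be the union, keeping the colours. In $U$ the empty set is closed everywhere, and the closure of $X\neq\emptyset$ is $h$ together with the old closure of $X\setminus\{h\}$. A challenge from the other team has empty agreement set and can be answered by itself. A challenge from a row's own team must be answered within the team of the related row. So $\approx$ is unchanged, and it suffices to compute it on $U$.

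We maintain a partition $\Pi$ of $U$ into \emph{blocks}, starting from the partition by colours. Blocks will always be unions of $\approx$-classes.

\begin{definition}{(\textbf{Tasks and Splitters})}
There are two kinds of \emph{task}.
\begin{itemize}
\item A \emph{pair task} consists of two distinct blocks $\alpha,\beta$. Its \emph{core} is $\alpha\cup\beta$, and its \emph{edges} are the pairs in $\alpha\times\beta$.
\item A \emph{variable task} consists of a block $\alpha$ and a variable $y$. Its core is $\alpha$, and its edges are the pairs $(s,t)\in\alpha\times U$ with $s(y)\neq t(y)$.
\end{itemize}
An edge is \emph{inner} if both ends are in the core. A row of the core is \emph{$X$-covered} if it is an end of an edge whose ends agree on $X$. The set $X$ is \emph{realised} if some row of the core is $X$-covered, and \emph{uniform} if all are. A \emph{splitter} is a realised set that is not uniform.
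\end{definition}

In a variable task, $s$ is $X$-covered iff $s\not\models D_Xy$. To \emph{split} by $X$ is to separate the covered from the uncovered rows in each block of the core. This takes time $O^*(N)$.

\begin{lemma}\label{lem:split}
Splitting by a splitter properly refines $\Pi$ and separates no $\approx$-equivalent rows. If no task has a splitter, then the blocks are the $\approx$-classes.
\end{lemma}
\begin{proof}
If $X$ is realised, each block of the core contains a covered row. So a splitter divides some block. Within a block, being covered is invariant under $\approx$, because blocks are unions of $\approx$-classes.

Suppose there are no splitters. Let $s,s'\in\alpha$, let $t\in U$, and put $X:=\ag(s,t)$. For each $y\notin X$, the set $X$ is realised and hence uniform in the task $(\alpha,y)$. So $X$ is closed at $s'$. If $t\in\alpha$, then $t'=s'$ satisfies (Forth). If $t$ lies in another block $\beta$, then uniformity of $X$ in the task $(\alpha,\beta)$ provides $t'$. So lying in the same block is a dependence bisimulation.
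\end{proof}

The next lemma shows that, once (Forth) and (Back) hold, the closedness test is only needed for agreement sets within a block.

\begin{lemma}\label{lem:inner}
Suppose that no pair task has a splitter. If $X$ is a splitter of a variable task $(\alpha,y)$ and is maximal among its realised sets, then $X$ is the agreement set of an inner edge.
\end{lemma}
\begin{proof}
By maximality $X=\ag(s,t)$ for some edge $(s,t)$. Suppose that $t\in\beta\neq\alpha$. Take an uncovered row $s'\in\alpha$, so that $s'\models D_Xy$. In the task $(\alpha,\beta)$ the set $X$ is uniform. Hence some $t'\in\beta$ agrees with $s'$ on $X$, and therefore on $X\cup\{y\}$. So $X\cup\{y\}$ is also uniform in that task, and some $s''\in\alpha$ agrees with $t$ on $X\cup\{y\}$. Then $(s,s'')$ is an inner edge of $(\alpha,y)$ whose ends agree on $X$. By maximality $\ag(s,s'')=X$.
\end{proof}

We now describe a deterministic \emph{ideal run}. Afterwards we implement it with randomness.

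The \emph{nominal size} of a block is its size when it is created. When a block is divided, a part with more than half the nominal size keeps the identity of the block, and we regard the other rows as deleted from it. Every other part is a newly created block. So each row belongs to at most $1+\log_2N$ blocks during the run, and at most $3N$ blocks are created.

Each task has a \emph{monitor}, which is created with the task and discarded when one of its blocks ceases to exist. It has two parameters, fixed at its creation:
\begin{itemize}
\item for a pair task, $a:=|\alpha|$ and $b:=|\beta|$, with the blocks named so that $a\geq b$;
\item for a variable task, $a:=|\alpha|$ and $b:=N$.
\end{itemize}
Throughout the life of the monitor we have $|\alpha|>a/2$. Summing over all monitors ever created,
\begin{equation}\label{eq:sum}
\sum ab=O^*(N^2).
\end{equation}
Indeed, a pair of rows is counted by at most $(1+\log_2N)^2$ pair monitors, and a row by at most $k(1+\log_2N)$ variable monitors.

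A variable monitor with $a\leq N^{3/5}$ is \emph{small}. Its \emph{popular} sets are the agreement sets of all its initial inner edges. For every other monitor, a set is \emph{popular} if it is the agreement set of more than $a/2$ of the initial edges. There are fewer than $2b$ such sets. A set is \emph{dominated} if it is contained in a popular set that is currently realised. Order the subsets of $V$ lexicographically by their characteristic vectors; this order extends inclusion.

\begin{definition}{(\textbf{Reports})} When it is consulted, a monitor reports as follows.
\begin{itemize}
\item[(R1)] If some popular set is a splitter, it reports the greatest one.
\item[(R2)] Otherwise, if the monitor is not small and some edge has an undominated agreement set, it reports the greatest such set.
\item[(R3)] Otherwise it reports nothing.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:report}
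Consult a monitor, assuming in the case of a variable task that no pair task has a splitter. A set reported under (R2) is a splitter, is maximal among the realised sets, and is the agreement set of an inner edge. If nothing is reported, the task has no splitter.
\end{lemma}
\begin{proof}
Let $X$ be reported under (R2). An edge agreeing on a proper superset of $X$ would have a greater undominated agreement set. So $X$ is a maximal realised set. If $X$ were uniform, each of the more than $a/2$ rows of $\alpha$ would be the first end of an edge with agreement set exactly $X$. Then $X$ would be popular and hence dominated. So $X$ is a splitter. All edges of a pair task are inner, and for a variable task Lemma \ref{lem:inner} applies.

Suppose that nothing is reported. Then all realised popular sets are uniform. If the monitor is not small, every realised set lies in one of them, and so is uniform too. If it is small and there is a splitter, extend the splitter to a maximal realised set. This is again a splitter, and it is popular by Lemma \ref{lem:inner}, a contradiction.
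\end{proof}

A monitor becomes \emph{active} when it is created and whenever its core loses rows. It stays active until it reports nothing. The ideal run repeatedly consults an active monitor, chosen by a fixed rule that prefers pair tasks, and splits by the reported set, if any. By Lemmas \ref{lem:split} and \ref{lem:report}, it ends with the $\approx$-classes. It makes fewer than $N$ splits. A monitor loses rows or is discarded between any two of its consultations.

Only (R2) is expensive. A monitor that is not small sets
\[
p:=\begin{cases}a^{-2/5}&\text{for a pair task,}\\ N^{3/5}/a&\text{for a variable task,}\end{cases}
\qquad \nu:=\lceil 7p^{-2}\ln(kN)\rceil .
\]
At its creation it draws a \emph{sample}, which includes each end of an edge independently with probability $p$. It uses the following two devices.

\emph{Tables.} Suppose that (R1) does not apply at a consultation. Let $Y$ be a realised popular set that has no table yet, and suppose that the core meets fewer than $\nu$ of the $Y$-classes. Choose a representative of each such class. The \emph{table} of $Y$ lists the sets $\ag(u,u')\cap Y$ for all pairs of representatives, allowing $u=u'$. If an inner edge has its agreement set inside $Y$, then that set is in the table. This remains true later, since the core only shrinks.

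\emph{Suspects.} A set $X$ is a \emph{suspect} if
\begin{itemize}
\item[(S1)] it is the agreement set of a current inner edge, and is not popular;
\item[(S2)] it is not in the table of any currently realised popular set; and
\item[(S3)] for no $v\notin X$ does a current edge with both ends in the sample agree on $X\cup\{v\}$.
\end{itemize}
In place of (R2), the monitor builds the tables that are due and proposes the greatest suspect. If there is no suspect, it reports nothing. If the proposed set is not a splitter, we \emph{abort} and run the algorithm of Proposition \ref{prop:cubic} instead.

\begin{lemma}\label{lem:sample}
Until it aborts, the randomized run coincides with the ideal run. It aborts with probability $O(N^{-3})$.
\end{lemma}
\begin{proof}
Consider a consultation at which (R1) does not apply. If (R2) reports $X$, then $X$ is a suspect: it is undominated, and by Lemma \ref{lem:report} it is a maximal realised set and the agreement set of an inner edge. Hence the greatest suspect is either the set reported under (R2) or a dominated set. A dominated set is uniform, so in the second case we abort. If there is no suspect, the ideal monitor reports nothing too. This proves the first claim.

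Let $X$ be a dominated suspect. By (S1), $X\subsetneq Y$ for a realised, and hence uniform, popular set $Y$. By (S2), $Y$ has no table, so the core meets at least $\nu$ of the $Y$-classes. Each of these classes contains an edge, which gives $\nu$ edges with pairwise disjoint ends. By (S3), none of them has both ends in the sample.

Now fix a consultation of the \emph{ideal} run, and a uniform popular set whose classes meeting the core number at least $\nu$. The $\nu$ edges can be chosen independently of the samples. The probability that none of them lies in the sample is $(1-p^2)^\nu\leq(kN)^{-7}$. There are $O(N(N+k))$ monitors, each with at most $N+1$ consultations and, unless it is small, fewer than $2N$ popular sets. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
A monitor can be maintained over its whole life in expected time $O^*(abN^{3/5})$.
\end{lemma}
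\begin{proof}
We use one basic routine. Given a set $X$ and a set $R$ of rows, sort $R$ into $X$-classes. For a pair task, count the rows of $\alpha$ and of $\beta$ in each class. For a variable task, count the rows of $\alpha$, and mark the classes on which $y$ is not constant. Under deletions from the core, we can then track in total time $O^*(|R|)$ whether $X$ is realised within $R$, whether it is uniform, and how many classes the core meets.

A small monitor runs this routine with $R=U$ for at most $a^2$ popular sets, and scans these sets at each of at most $a+1$ consultations. This costs $O^*(a^2N)\leq O^*(abN^{3/5})$.

For any other monitor, let $m$ bound the number of ends of edges and let $e$ bound the number of inner edges. So $(m,e)=(a+b,ab)$ for a pair task, and $(m,e)=(N,a^2)$ for a variable task. The costs are as follows.
\begin{itemize}
\item Finding the popular sets and maintaining (S1) costs $O^*(ab)$.
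\item Running the routine for the popular sets, and scanning them at each consultation, costs $O^*(bm)$.
\item For (S2), keep for each set the number of tables of realised popular sets that contain it. Each table is built once and withdrawn at most once. This costs $O^*(b\nu^2)$.
\item For (S3), run the routine on the sample for the at most $ke$ sets $X\cup\{v\}$. The expected cost is $O^*(e(1+pm))$.
\end{itemize}
The suspects are kept in a search tree, which is updated along with these counters. For a pair task every term is $O^*(a^{8/5}b)$. For a variable task, $N^{3/5}<a\leq N$ gives
\[
bm=N^2\leq aN^{8/5},\qquad b\nu^2=O^*(a^4N^{-7/5})\leq O^*(aN^{8/5}),\qquad epm=aN^{8/5}.
\]
In both cases the total is $O^*(abN^{3/5})$.
\end{proof}

\begin{theorem}{\textbf{Subcubic Bisimilarity}}\label{thm:subcubic}\\
Dependence bisimilarity can be computed by a randomized algorithm that is always correct and takes expected time $O^*(N^{13/5})$.
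\end{theorem}
\begin{proof}
By Lemma \ref{lem:cost} and \eqref{eq:sum}, the monitors take expected time $O^*(N^{13/5})$. Checking the proposed sets and splitting by them takes time $O^*(N^2)$. By Lemma \ref{lem:sample}, the expected cost of aborting is negligible, and a run that does not abort returns the result of the ideal run.
\end{proof}

\subsection{A Quadratic Lower Bound}
One family of small models is already hard to recognise. Let $P:=\{p_1,q_1,\dots,p_d,q_d\}$ and $V:=P\cup\{y\}$. Call $\Delta$ \emph{admissible} if it is empty, a singleton in $P$, or one of the sets $\{p_j,q_j,y\}$. Let $s$ be the all-zero row, and let $S_d$ be the team of the $3d+1$ rows $s^\Delta$ with $\Delta$ admissible. A \emph{transversal} is a subset of $P$ that meets every pair $\{p_j,q_j\}$.

Given a nonempty list of pairs $(P_i,\epsilon_i)$ with $P_i\subseteq P$ and $\epsilon_i\in\{0,1\}$, let $s_i$ be $0$ on $P_i$, private on $P\setminus P_i$, and $\epsilon_i$ at $y$. The \emph{glued team} consists of all $s_i^\Delta$ with $\Delta$ admissible. Call $X$ \emph{bad} if it is a transversal contained in $P_i\cap P_l$ for some $i,l$ with $\epsilon_i\neq\epsilon_l$.

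\begin{lemma}\label{lem:glue}
The relation $\{(s_i^\Delta,s^\Delta)\}$ satisfies (Forth) and (Back), and preserves every atom other than the atoms $D_Xy$ with $X$ bad. If $X$ is bad, then $\mathbb{D}_\emptyset D_Xy$ holds in $S_d$ and fails in the glued team.
\end{lemma}
\begin{proof}
We have $\ag(s_i^\Delta,s_l^\Gamma)\subseteq\ag(s^\Delta,s^\Gamma)$, with equality when $i=l$. This gives (Forth) and (Back). By \eqref{eq:dummy}, it suffices to compare the atoms $D_Xv$ with $v\notin X$ at $s_i$ and at $s$.

If $v\in P$, or if $v=y$ and $X$ is not a transversal, then an admissible set contains $v$ and avoids $X$. So the atom fails at both rows. Let $v=y$ and let $X$ be a transversal. Then no admissible set that avoids $X$ contains $y$. So $D_Xy$ holds throughout $S_d$, and it fails at $s_i$ iff some $s_l$ with $\epsilon_l\neq\epsilon_i$ agrees with $s_i$ on $X$. That is, it fails iff $X\subseteq P_i\cap P_l$ for such an $l$.
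\end{proof}

\begin{theorem}{\textbf{Comparison with a Small Model}}\label{thm:quadratic}\\
If one of the two teams has $m$ rows, dependence bisimilarity can be decided in time $O^*(N^2m^2)$. Under the OV hypothesis it cannot be decided in time $O^*(N^{2-\varepsilon})$ for any $\varepsilon>0$, even if $m=O(k)$.
\end{theorem}
\begin{proof}
Let $|A'|=m$, and let $\mathcal{X}$ consist of the at most $m^2$ agreement sets of $A'$. Starting from the colours, refine a partition of the rows of both teams until, for each $X\in\mathcal{X}$, rows in one block have the same closure of $X$ and their $X$-classes meet the same blocks. This takes at most $N$ passes, each of cost $O^*(Nm^2)$, and it separates no $\approx$-equivalent rows. On $A'$ the result is a bisimulation, so there it coincides with $\approx$. If the given rows are bisimilar, then every row is bisimilar to a row of $A'$, and so the blocks are exactly the $\approx$-classes. Hence it suffices to check whether the pairs of $A\times A'$ that lie in a common block form a dependence bisimulation containing the given pair. This takes time $O^*(N^2m^2)$.

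For the lower bound, take an instance $\cA,\cB$ of OV. For $a\in\cA$, put the set $P\setminus\{p_j\mid j\in a\}$ on the list with $\epsilon=0$. For $b\in\cB$, put the set $P\setminus\{q_j\mid j\in b\}$ on the list with $\epsilon=1$. The intersection of two such sets is a transversal iff $a\cap b=\emptyset$. By Lemma \ref{lem:glue}, $s_1\approx s$ iff there is no disjoint pair. Here $N=O(nd)$ and $k=2d+1$.
\end{proof}

The same example shows unconditionally that Koudijs's test has to take its agreement sets from both models.

\begin{corollary}\label{cor:atoms}
Let $\varphi$ be an LFD-formula over $V$ that is true at exactly those rows of finite teams that are bisimilar to $s\in S_d$. Then $\varphi$ contains at least $2^d$ distinct dependence atoms.
\end{corollary}
\begin{proof}
Let $X$ be one of the $2^d$ minimal transversals, and glue along the list $(X,0),(X,1)$. Then $X$ is the only bad set. By Lemma \ref{lem:glue}, $s_1\not\approx s$, although these rows agree on all formulas in which $D_Xy$ does not occur.
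\end{proof}

\subsection{Two-Valued Teams}
Call a team \emph{two-valued} if each variable takes at most two values in it. By naming the values of each variable $0$ and $1$, we regard it as a subset of $\mathbb{F}_2^V$. We identify vectors with their supports.

\begin{theorem}{\textbf{Two-Valued Teams}}\label{thm:boolean}\\
Let $A,A'$ be two-valued, with $s\in A$ and $s'\in A'$. Then $s\approx s'$ iff translation by $s+s'$ is a colour-preserving bijection from $A$ to $A'$. This can be decided in time $O^*(N)$. Under the HS hypothesis, the closedness test for a single pair of rows of two-valued teams cannot be performed in time $O^*(N^{2-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
Such a translation preserves agreement sets, so it is a bisimulation. It can be tested by sorting. For the converse we prove the following by induction on $|\delta|$, together with the symmetric statement: if $s\approx s'$ and $t:=s+\delta\in A$, then $t':=s'+\delta\in A'$ and $t\approx t'$.

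The case $\delta=0$ is trivial. If $s+\eta\in A$ for some $\emptyset\neq\eta\subsetneq\delta$, apply the induction hypothesis twice. Otherwise, by the induction hypothesis, there is no such $\eta$ with $s'+\eta\in A'$ either. Put $X:=V\setminus\delta=\ag(s,t)$. The $X$-class of $s$ is $\{s,t\}$. Since $X\neq V$ is closed at $s'$, the $X$-class of $s'$ has a second row, so it is $\{s',t'\}$. By (Forth), $t\approx t'$ or $t\approx s'$. By (Back), $t'\approx t$ or $t'\approx s$. In the only remaining case, $t\approx s'\approx s\approx t'$.

For the last claim, take an instance $\cA,\cC$ of HS. For a family $\mathcal{F}$ of subsets of $\{1,\dots,d\}$, form the team over $\{1,\dots,d,y\}$ that consists of the zero row, the unit vectors at $1,\dots,d$, and for each $c\in\mathcal{F}$ the row that is $0$ exactly on $c$. At the zero row all sets containing $y$ are closed. Any other set is closed iff it lies in a member of $\mathcal{F}$. So the zero rows for $\mathcal{F}=\cC$ and $\mathcal{F}=\cA\cup\cC$ pass the test iff the instance is positive.
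\end{proof}

\section{Conclusion}
Under the stated hypotheses, the closedness test of \cite{K} has optimal exponent for one pair of rows and for $N$ pairs, and every fixed positive depth of bisimilarity has exponent $3$. Full bisimilarity escapes the cubic bound, because a partner for one row of a class yields partners for all of them. We have determined its exponent when one model has $O(k)$ rows and when both are two-valued. In general it lies between $2$ and $13/5$, and we leave the exact value open. We also do not know whether the exponent $13/5$ can be reached deterministically.

\appendix
\section{Inclusion and Independence}
The logics $L[\in,\notin]$ and $L[\Ind,\neg\Ind]$ of \cite{GP} replace the dependence atoms by one of the following:
\begin{align*}
s\models\mathbf{x}\in\mathbf{y}\quad&\text{iff}\quad s(\mathbf{x})=t(\mathbf{y})\text{ for some }t\in A,\\
s\models\Ind_X(Y)\quad&\text{iff}\quad\text{for every }t\in A\text{ some }u\in A\text{ agrees with }s\text{ on }X\text{ and with }t\text{ on }Y.
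\end{align*}
Their bisimulations replace (Closed) by agreement on these atoms, and they preserve the formulas of the respective logic. The \emph{pattern} of $(s,t)$ is $\{(x,y)\in V^2\mid s(x)=t(y)\}$. So $s\models\mathbf{x}\in\mathbf{y}$ iff some pattern at $s$ contains all the pairs $(x_i,y_i)$.

The \emph{inclusion bisimulations} of \cite[Definition 2.2]{K} omit the inclusion atoms from (AH). Instead they require in (Forth) that the pattern of $(s,t)$ be contained in that of $(s',t')$, and symmetrically in (Back). This is too strong for the characterization claimed in \cite[Proposition 2.2]{K}.\footnote{That claim is not repeated in the corresponding section of the later version, arXiv:2109.08313.}

\begin{proposition}
Some first-order formula is invariant under inclusion bisimulations but is not equivalent to any formula of $L[\in,\notin]$, even over finite models.
\end{proposition}
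\begin{proof}
Let $V=\{x,y\}$, and let $\theta$ say at $s$ that some row $t$ has $t(y)=s(x)$ and $t\models Px$. This is first-order in the team predicate, and it is invariant by the pattern clause and (AH).

Take the teams $\{(i,i+1)\}$ over $\mathbb{Z}_4$ with $P=\{0,1\}$, and over $\mathbb{Z}_5$ with $P=\{0,1,2\}$. In both, the patterns at every row are the diagonal, $\{(x,y)\}$, $\{(y,x)\}$ and $\emptyset$. Distinct rows agree on no variable, and all four colours occur in each team. So having the same colour is an $L[\in,\notin]$-bisimulation. It relates the row $(0,1)$ over $\mathbb{Z}_4$, where $\theta$ is false, to the row $(1,2)$ over $\mathbb{Z}_5$, where $\theta$ is true.
\end{proof}

For the bisimulations of \cite{GP} the cubic bound now applies to the limit itself.

\begin{theorem}{\textbf{Inclusion Atoms}}\\
$L[\in,\notin]$-bisimilarity can be decided in time $O^*(N^3)$. Under the $\forall\forall\exists$-OV hypothesis it cannot be decided in time $O^*(N^{3-\varepsilon})$ for any $\varepsilon>0$.
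\end{theorem}
\begin{proof}
Two rows satisfy the same inclusion atoms iff they have the same maximal patterns. These can be listed in time $O^*(N^2)$ per row. Then refine as in Proposition \ref{prop:cubic}.

For the lower bound, use $J,\cD,\cD',F,F'$ from Section 2, and put $\cD_1:=\cD$ and $\cD_2:=\cD'$. The variables are $h$, and $x_j,y_j$ for $j\in J$. For $i\in\{1,2\}$ take the following rows, with all unspecified entries private.
\begin{itemize}
\item For $a\in\cA$, a row $s_{a,i}$ with value $i$ at $h$, and value $(i,j)$ at $x_j$ for each $j\in a$.
\item For $b\in\cD_i$, a row $t_{b,i}$ with value $(i,j)$ at $y_j$ for each $j\in b$.
\end{itemize}
Both input teams are this team. The patterns at $s_{a,i}$ are the diagonal, some of its subsets, and the sets $\{(x_j,y_j)\mid j\in a\cap b\}$ for $b\in\cD_i$. So $s_{a,1}$ and $s_{a',2}$ satisfy the same atoms iff $F(a)=F'(a')$.

Fix $a_0\in\cA$. The permutation that exchanges $s_{a,1}$ with $s_{a,2}$ for every $a$, and fixes the other rows, preserves all agreement sets. If the instance is positive, it preserves atoms too, so $s_{a_0,1}$ and $s_{a_0,2}$ are bisimilar. Conversely, if they are bisimilar, then each challenge $s_{a,1}$ must be answered by a row with value $2$ at $h$, that is, by some $s_{a',2}$. This gives Lemma \ref{lem:three}(iii).
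\end{proof}

For independence atoms there is no polynomial-time analogue of the closedness test unless $\mathrm{P}=\mathrm{NP}$. The way we encode monotone conditions by projections is similar to that of Bl\"asius, Friedrich and Schirneck for inclusion dependencies \cite{BFS}.

\begin{theorem}{\textbf{Independence Atoms}}\\
$L[\Ind,\neg\Ind]$-bisimilarity is coNP-complete. So is deciding whether two rows satisfy the same independence atoms.
\end{theorem}
\begin{proof}
A given atom can be evaluated in polynomial time, so the second problem is in coNP. To certify non-bisimilarity, guess one atom for each pair of rows, partition the rows by these atoms and by colour, and refine under (Forth) and (Back). This never separates bisimilar rows, and for a suitable guess it yields bisimilarity.

For hardness, take a CNF $\varphi$ with at least one clause and no empty clause. Let $\Lambda$ be the set of literals over its propositional variables. The \emph{gadget} for a nonempty family $\mathcal{W}$ of proper subsets of $\Lambda$ consists of tuples over $\Lambda$: a \emph{centre} $c$ with private entries, and the tuples $c^{\Lambda\setminus W}$ for $W\in\mathcal{W}$. Different gadgets share no values. On each of two \emph{sides} $1$ and $2$, take a gadget for $\{\Lambda\setminus\{p\},\Lambda\setminus\{\neg p\}\}$ for every propositional variable $p$. On side $2$, add a gadget for the family of complements of clauses. Let $T$ be the set of all these tuples, and let $T_i$ be $T$ without the centres of side $i$.

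The team has variables $\Lambda\cup\{x\}$ and consists of two parts. The part $\alpha$ contains each tuple of $T_i$ extended by $x=i$, for $i=1,2$. The part $\beta$ contains each tuple of $T$ extended by a private value at $x$. Both input teams are this team.

Consider $\Ind_X(Y)$. If $X$ or $Y$ is empty, it holds everywhere, so assume that neither is. If $X$ meets $\Lambda$, the atom fails everywhere: an $X$-class stays within one gadget, and a row of $\beta$ from another gadget shares no value with it. Let $X=\{x\}$. The atom fails everywhere if $x\in Y$, and it always fails on $\beta$. For $Y\subseteq\Lambda$, it holds at the rows with $x=i$ iff every centre of side $i$ agrees on $Y$ with another tuple of its gadget. For $i=1$ this says that $Y$ contains no complementary literals. For $i=2$ it says in addition that $Y$ is disjoint from some clause.

Hence a row with $x=1$ and a row with $x=2$ satisfy the same atoms iff $\varphi$ is unsatisfiable. In that case, lying in the same part is a bisimulation. Indeed, a challenge within a part is answered by the current row itself. Agreement sets between the two parts lie in $\Lambda$, and since $T_1\cup T_2=T$, every row agrees on all of $\Lambda$ with a row of the other part.
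\end{proof}

\end{document}
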